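\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{\mathbf{A}} \newcommand{\mG}{\mathbf{G}} \newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}} \newcommand{\mM}{\mathbf{M}} \newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}} \newcommand{\mX}{\mathbf{X}} \newcommand{\zero}{\mathbf{0}}
\newcommand{\vb}{\mathbf{b}} \newcommand{\ve}{\mathbf{e}} \newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}} \newcommand{\vv}{\mathbf{v}} \newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}} \newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\cE}{\mathcal{E}} \newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}} \newcommand{\cT}{\mathcal{T}}
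\newcommand{\E}{\mathbb{E}} \newcommand{\reals}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}} \newcommand{\lmin}{\lambda^+_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr} \DeclareMathOperator{\range}{range}

\title{A short proof of the convergence rate of subspace-constrained randomized coordinate descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace-constrained randomized coordinate descent (SC-RCD) solves a positive semidefinite linear system by choosing a few equations with the RPCholesky algorithm and keeping them satisfied during block coordinate descent. Lok and Rebrova proved that its convergence rate is insensitive to the largest eigenvalues of the matrix. Their proof develops a constrained sketch-and-project theory and imports the RPCholesky error bound of Chen, Epperly, Tropp, and Webber. We give a short proof of the whole theorem, including the imported bound, with the same hypotheses and constants. Both parts follow from the classical formula for the expected progress of one random coordinate step. Applied to the error vector, it gives the rate for every block size. Applied to the leading eigenvectors, it gives the RPCholesky bound through a telescoping sum. Singular matrices need no separate treatment.
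\end{abstract}

\section{Introduction}

Dense positive semidefinite (psd) systems $\mA\vx=\vb$, such as those of kernel ridge regression, are often so large that a solver can only read a few columns of $\mA\in\reals^{n\times n}$ at a time. Lok and Rebrova~\cite{LR} designed a solver for this setting by combining two randomized algorithms, which we now recall.

\paragraph{Low-rank matrix approximations.}
The Nystr\"om approximation of a psd matrix $\mM$ on an index set $\cT$ is
\[
  \mM\langle\cT\rangle:=\mM_{:,\cT}(\mM_{\cT,\cT})^\dagger\mM_{\cT,:},
  \qquad \mM\langle\emptyset\rangle:=\zero .
\]
For $\mM\neq\zero$, write $j\sim\mM$ if the random index $j$ takes each value $i$ with probability $\mM_{i,i}/\tr(\mM)$. The \emph{randomly pivoted Cholesky} (RPCholesky) algorithm~\cite[\S2]{CETW} starts from $\cS_0=\emptyset$ and adds one pivot at a time:
\begin{equation}\label{eq:rpc}
  \cS_{i+1}=\cS_i\cup\{s\},\qquad s\sim\mA-\mA\langle\cS_i\rangle .
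\end{equation}
If $\mA\langle\cS_i\rangle=\mA$, no further pivots are added. After $d$ steps we have the pivot set $\cS:=\cS_d$ and the residual matrix $\mA^\circ:=\mA-\mA\langle\cS\rangle$.

\paragraph{Constrained block coordinate descent.}
Given $\cS$, the SC-RCD method picks a point $\vx^0$ with $\mA_{\cS,:}\vx^0=\vb_\cS$. Each iteration draws a fresh block $\cJ=\{j_1,\dots,j_\ell\}$ of independent indices $j_t\sim\mA^\circ$ and sets
\begin{equation}\label{eq:scrcd}
  \valpha^k=(\mA^\circ_{\cJ,\cJ})^\dagger(\mA\vx^k-\vb)_\cJ,\qquad
  \vx^{k+1}=\vx^k-\ve_\cJ\valpha^k+\ve_\cS(\mA_{\cS,\cS})^\dagger\mA_{\cS,\cJ}\valpha^k .
\end{equation}
If $\mA^\circ=\zero$, we will see that $\vx^0$ is already a solution, and we put $\vx^k=\vx^0$.

\paragraph{Key question.}
The two phases sample indices by the same rule, but the existing convergence proof uses a separate theory for each. \emph{Can one elementary computation handle both, with no loss in the constants?}

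\subsection{Notation}

We follow the notation of~\cite{LR}. Subscripts select entries and submatrices, $\dagger$ is the Moore--Penrose pseudoinverse, and $\ve_\cT$ is the matrix whose columns are the standard basis vectors $\ve_j$, $j\in\cT$. Repeated indices in a block may be kept or discarded, since every argument below applies to both conventions. A psd matrix $\mM$ has eigenvalues $\lambda_1(\mM)\ge\dots\ge\lambda_n(\mM)$ and defines the seminorm $\norm{\vv}_\mM=(\vv^\tran\mM\vv)^{1/2}$. If $\mM\ne\zero$, its least positive eigenvalue is $\lmin(\mM)$, and expanding in an eigenbasis gives
\begin{equation}\label{eq:spectral}
  \norm{\mM\vv}_2^2\ge\lmin(\mM)\,\norm{\vv}_\mM^2\qquad\text{for every }\vv\in\reals^n .
\end{equation}

\subsection{Main results}

We give a new proof of the main theorem of~\cite{LR}.

\begin{theorem}[{Lok and Rebrova~\cite[\S1.2]{LR}}]\label{thm:main}
Let $\mA\ne\zero$ be psd and let $\mA\vx^*=\vb$. Fix integers $r\ge0$ and $\ell\ge1$, and reals $\delta>0$ and $\rho\in(0,1)$. Put $\tau:=\sum_{i>r}\lambda_i(\mA)$ and $\eta_r:=\tau/\tr(\mA)$. Suppose that $\cS$ comes from $d$ steps of RPCholesky, where
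\begin{equation}\label{eq:d}
  d\ge\frac r\delta+r\log\Bigl(\frac1{\delta\eta_r}\Bigr).
\end{equation}
Then the event $\cE:=\{\tr(\mA^\circ)\le\rho^{-1}(1+\delta)\tau\}$ has probability at least $1-\rho$. On this event, the SC-RCD iterates with block size $\ell$ satisfy, for all $k\ge0$,
\begin{equation}\label{eq:main}
  \E\bigl[\norm{\vx^k-\vx^*}_\mA^2\bigm|\cS\bigr]
  \le\Bigl(1-\frac{\lmin(\mA)}{\rho^{-1}(1+\delta)\tau}\Bigr)^{k\ell}\norm{\vx^0-\vx^*}_\mA^2 .
\end{equation}
\end{theorem}

\begin{remark}[Conventions]
Condition~\eqref{eq:d} can only hold if $\tau>0$, which we assume from now on. In~\cite{LR} the expectation is conditioned on $\cE$. We condition on $\cS$ because $\vx^0$ depends on it. Averaging~\eqref{eq:main} over the pivot sets in $\cE$ gives the bound conditional on $\cE$, and this can be done before or after dividing by the initial error (with $0/0:=0$).
\end{remark}

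The proof uses the spectral theorem, orthogonal projections, and the inequalities of Cauchy--Schwarz, Jensen, and Markov. It simplifies the existing argument in three places.

\paragraph{\textit{I. The block size}.}
In~\cite{LR}, the exponent $\ell$ comes from an induction on expected projectors, based on a rank-one update formula from~\cite{DLLM}. We use instead that minimizing over $\ell$ coordinates jointly is at least as good as minimizing over them one after another (Proposition~\ref{prop:block}).

\paragraph{\textit{II. The subspace constraint}.}
In~\cite{LR}, the constraint is handled by extending the sketch-and-project framework of~\cite{GR}. This requires update formulas derived with Lagrange multipliers, an invariant subspace lemma, an exactness condition, and a separate discussion of singular $\mA$. We read off from~\eqref{eq:scrcd} that SC-RCD is ordinary block coordinate descent in the seminorm of $\mA^\circ$ (Proposition~\ref{prop:fixed}). Since~\eqref{eq:spectral} holds for all vectors, nullspaces play no role.

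\paragraph{\textit{III. The RPCholesky bound}.}
The estimate $\E\tr(\mA^\circ)\le(1+\delta)\tau$ is quoted in~\cite{LR} from~\cite[Theorem~5.1]{CETW}. The proof there shows that the map $\Phi(\mM)=\mM-\mM^2/\tr(\mM)$ is monotone and concave in the psd order. It then bounds the expected residual by an iterate of $\Phi$, reduces to a worst-case spectrum, and compares the resulting recursion with a differential equation. We follow one number, the trace of the residual on the leading $r$ eigenvectors of $\mA$. Its expectation obeys a scalar inequality that telescopes to the two terms of~\eqref{eq:d} (Proposition~\ref{prop:trace}).

\subsection{Related works}

\paragraph{Coordinate descent and sketch-and-project.}
Our two lemmas are classical, and we prove them for completeness. Lemma~\ref{lem:min} is the variational description of the Schur complement; see, e.g.,~\cite{AT}. Lemma~\ref{lem:step} is the computation behind the coordinate descent rate of Leventhal and Lewis~\cite{LL}, and its Kaczmarz form is due to Strohmer and Vershynin~\cite{SV}. The rates in Propositions~\ref{prop:block} and~\ref{prop:fixed} are due to Lok and Rebrova, who also observe that an SC-RCD step minimizes the error over the coordinates in $\cJ\cup\cS$. Comparing a joint projection with successive ones is a familiar idea, used for pairs of rows by Needell and Ward~\cite{NW}. More recently, Sun, Qi, Han, and Xie~\cite{SQHX} extended subspace constraints to gradient-type sketched iterations, which in general differ from the block solve in~\eqref{eq:scrcd}.

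\paragraph{Low-rank approximation.}
Proposition~\ref{prop:trace} is due to Chen, Epperly, Tropp, and Webber, and their proof~\cite[\S5]{CETW} is the closest to ours. Identity~\eqref{eq:pivot} is their expected residual formula, written for quadratic forms. Inequality~\eqref{eq:rec} is essentially the recursion that they reach for the worst-case spectrum, and our telescoping sum is a discrete version of their separation of variables. Our contribution is to obtain that recursion directly from the random process, so that $\Phi$ need not be studied. Testing a column sample against the leading singular vectors goes back at least to~\cite{FKV,DRVW}.

Epperly~\cite{Epp} and Divan and Gilles~\cite{DG} have since analyzed RPCholesky through determinant identities and elementary symmetric polynomials (our description of~\cite{Epp} relies on~\cite{DG}). This approach can be much stronger when the spectrum decays quickly, but it produces different estimates. For instance, the bound $\E\tr(\mA^\circ)\le((d+1)!\,e_{d+1}(\lambda_1,\dots,\lambda_n))^{1/(d+1)}$ of~\cite[Theorem~3.1]{DG}, where $e_k$ is the $k$th elementary symmetric polynomial, does not imply Proposition~\ref{prop:trace}. To see this, take the spectrum $1,\frac1{n-1},\dots,\frac1{n-1}$ with $r=1$, $\delta=0.1$, and $d=13$. That bound tends to $15^{1/14}>1.2$ as $n\to\infty$, whereas Proposition~\ref{prop:trace} gives $1.1$.

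\subsection{Organization}

Section~\ref{sec:general} treats coordinate descent for an arbitrary psd matrix. Section~\ref{sec:analysis} applies the results to both phases of SC-RCD and proves Theorem~\ref{thm:main}.

\section{Coordinate descent in a general psd seminorm}\label{sec:general}

\subsection{Update rule and the Nystr\"om residual}

For a psd matrix $\mM$ and an index set $\cT$, a block coordinate descent step acts on the error through the matrix
\[
  \mR_{\mM,\cT}:=\mI-\ve_\cT(\mM_{\cT,\cT})^\dagger\mM_{\cT,:}\,,\qquad \mR_{\mM,\emptyset}:=\mI .
\]
The first lemma says that this step is optimal, and that the Nystr\"om residual measures the error that remains.

\begin{lemma}[Block minimization]\label{lem:min}
Let $\mR=\mR_{\mM,\cT}$ and $\mM^\circ=\mM-\mM\langle\cT\rangle$. Then $\mR^2=\mR$ and $\mM\mR=\mM^\circ$. Moreover, $\mM^\circ$ is psd, and for every $\vv\in\reals^n$,
\begin{equation}\label{eq:min}
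  \norm{\vv}_{\mM^\circ}=\norm{\mR\vv}_\mM=\min_{\vz}\norm{\vv-\ve_\cT\vz}_\mM .
\end{equation}
\end{lemma}

\begin{proof}
The first two identities follow by multiplying out and using $\mX^\dagger\mX\mX^\dagger=\mX^\dagger$. Let $\mG=\mM^{1/2}\ve_\cT$, and let $\mP=\mI-\mG(\mG^\tran\mG)^\dagger\mG^\tran$ be the orthogonal projector onto $\range(\mG)^\perp$. Then $\mM^\circ=\mM^{1/2}\mP\mM^{1/2}\succeq\zero$ and $\mM^{1/2}\mR=\mP\mM^{1/2}$. So each quantity in~\eqref{eq:min} equals $\norm{\mP\mM^{1/2}\vv}_2$, the distance from $\mM^{1/2}\vv$ to $\range(\mG)$.
\end{proof}

\subsection{Convergence rate and block size}

The sampling probabilities enter the proof only through the next lemma.

\begin{lemma}[One random step]\label{lem:step}
If $\mM\ne\zero$ is psd and $j\sim\mM$, then for every $\vv\in\reals^n$,
\[
  \E\norm{\mR_{\mM,\{j\}}\vv}_\mM^2=\norm{\vv}_\mM^2-\frac{\norm{\mM\vv}_2^2}{\tr(\mM)} .
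\]
\end{lemma}

\begin{proof}
The step subtracts $(\mM\vv)_j/\mM_{j,j}$ from the $j$th entry of $\vv$, which lowers $\norm{\vv}_\mM^2$ by $(\mM\vv)_j^2/\mM_{j,j}$. Multiply by $\mM_{j,j}/\tr(\mM)$ and sum over the $j$ with $\mM_{j,j}>0$. The other indices have $(\mM\vv)_j=0$, because a psd matrix vanishes on the row of a zero diagonal entry.
\end{proof}

\begin{proposition}[One random block]\label{prop:block}
If $\mM\ne\zero$ is psd and $\cJ=\{j_1,\dots,j_\ell\}$ consists of independent indices $j_t\sim\mM$, then for every $\vv\in\reals^n$,
\[
  \E\norm{\mR_{\mM,\cJ}\vv}_\mM^2\le\Bigl(1-\frac{\lmin(\mM)}{\tr(\mM)}\Bigr)^{\ell}\norm{\vv}_\mM^2 .
\]
\end{proposition}

\begin{proof}
Visit the sampled coordinates in turn: let $\vv^0=\vv$ and $\vv^t=\mR_{\mM,\{j_t\}}\vv^{t-1}$. Since $j_t$ is independent of $\vv^{t-1}$, Lemma~\ref{lem:step} and~\eqref{eq:spectral} give
\[
  \E\norm{\vv^t}_\mM^2\le\Bigl(1-\frac{\lmin(\mM)}{\tr(\mM)}\Bigr)\E\norm{\vv^{t-1}}_\mM^2,\qquad t=1,\dots,\ell .
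\]
The vector $\vv^\ell$ differs from $\vv$ only on $\cJ$, so $\norm{\mR_{\mM,\cJ}\vv}_\mM\le\norm{\vv^\ell}_\mM$ by~\eqref{eq:min}.
\end{proof}

\paragraph{Example: Randomized block Kaczmarz.}
The block Kaczmarz rate of~\cite{LR} is a special case, although we do not need it below. Consider a consistent system with matrix $\mH\ne\zero$, and put $\mM=\mH\mH^\tran$. The error relative to the solution nearest the starting point has the form $\mH^\tran\vv$, with Euclidean norm $\norm{\vv}_\mM$. Projecting onto the equations in $\cJ$ replaces $\vv$ by $\mR_{\mM,\cJ}\vv$. If the $\ell$ rows are sampled independently in proportion to their squared norms, each step therefore multiplies the mean squared error by at most $(1-\lmin(\mH\mH^\tran)/\norm{\mH}_F^2)^\ell$.

\section{Analysis of SC-RCD}\label{sec:analysis}

\subsection{Convergence rate for a fixed pivot set}

\begin{proposition}\label{prop:fixed}
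Let $\mA$ be psd, let $\mA\vx^*=\vb$, and fix any index set $\cS$. If $\mA^\circ=\zero$, then $\mA\vx^0=\vb$. Otherwise $\lmin(\mA^\circ)\ge\lmin(\mA)$, and the iterates~\eqref{eq:scrcd} satisfy
\[
  \E\norm{\vx^k-\vx^*}_\mA^2\le\Bigl(1-\frac{\lmin(\mA^\circ)}{\tr(\mA^\circ)}\Bigr)^{k\ell}\norm{\vx^0-\vx^*}_\mA^2 .
\]
\end{proposition}

\begin{proof}
Write $\mR=\mR_{\mA,\cS}$ and $\vu^k=\vx^k-\vx^*$, so that~\eqref{eq:scrcd} reads $\vu^{k+1}=\vu^k-\mR\ve_\cJ\valpha^k$. We have $\mR\vu^0=\vu^0$ because $\mA_{\cS,:}\vu^0=\zero$, and then $\mR\vu^k=\vu^k$ for all $k$ because $\mR^2=\mR$. Lemma~\ref{lem:min} now gives
\[
  \mA\vx^k-\vb=\mA\mR\vu^k=\mA^\circ\vu^k
  \qquad\text{and}\qquad
  \norm{\vu^k}_\mA=\norm{\vu^k}_{\mA^\circ}.
\]
With $k=0$, this settles the case $\mA^\circ=\zero$. Otherwise it shows that $\vu^k-\ve_\cJ\valpha^k=\mR_{\mA^\circ,\cJ}\vu^k$, so by~\eqref{eq:min},
\[
  \norm{\vu^{k+1}}_\mA=\norm{\mR(\vu^k-\ve_\cJ\valpha^k)}_\mA=\norm{\mR_{\mA^\circ,\cJ}\vu^k}_{\mA^\circ}.
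\]
The rate follows by applying Proposition~\ref{prop:block} with $\mM=\mA^\circ$, conditionally on $\vu^k$, and iterating.

Finally, let $\vv$ be a unit eigenvector of $\mA^\circ$ with eigenvalue $\mu>0$. By Lemma~\ref{lem:min} and~\eqref{eq:spectral},
\[
  \mu^2=\norm{\mA\mR\vv}_2^2\ge\lmin(\mA)\norm{\mR\vv}_\mA^2=\lmin(\mA)\,\mu ,
\]
and so $\mu\ge\lmin(\mA)$.
\end{proof}

\subsection{Trace-norm error of RPCholesky}

It remains to bound $\tr(\mA^\circ)$. Adding a pivot amounts to minimizing over one more coordinate, so Lemma~\ref{lem:step} applies again.

\begin{proposition}\label{prop:trace}
Under the hypotheses of Theorem~\ref{thm:main}, $\E\tr(\mA^\circ)\le(1+\delta)\tau$.
\end{proposition}

\begin{proof}
Let $\mA_i=\mA-\mA\langle\cS_i\rangle$. By~\eqref{eq:min}, $\norm{\vv}_{\mA_i}=\min_\vz\norm{\vv-\ve_{\cS_i}\vz}_\mA$. In particular $\zero\preceq\mA_i\preceq\mA$, which settles the case $r=0$; assume that $r\ge1$. If $\mA_i\ne\zero$ and $s\sim\mA_i$ is the next pivot, then minimizing first over the coordinates in $\cS_i$ and then over coordinate $s$ gives
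\[
  \norm{\vv}_{\mA_{i+1}}=\min_{c\in\reals}\norm{\vv-c\,\ve_s}_{\mA_i}=\norm{\mR_{\mA_i,\{s\}}\vv}_{\mA_i}.
\]
Hence, by Lemma~\ref{lem:step},
\begin{equation}\label{eq:pivot}
  \E\bigl[\norm{\vv}_{\mA_{i+1}}^2\bigm|\cS_i\bigr]=\norm{\vv}_{\mA_i}^2-\frac{\norm{\mA_i\vv}_2^2}{\tr(\mA_i)} .
\end{equation}

Let $\vq_1,\dots,\vq_n$ be orthonormal eigenvectors of $\mA$ for $\lambda_1(\mA),\dots,\lambda_n(\mA)$, and define
\[
  h_i:=\sum_{p\le r}\vq_p^\tran\mA_i\vq_p\ge0,\qquad a_i:=\E h_i .
\]
From $\mA_i\preceq\mA$ and from the Cauchy--Schwarz inequality, respectively,
\begin{equation}\label{eq:two}
  \tr(\mA_i)=h_i+\sum_{p>r}\vq_p^\tran\mA_i\vq_p\le h_i+\tau
  \qquad\text{and}\qquad
  \sum_{p\le r}\norm{\mA_i\vq_p}_2^2\ge\frac{h_i^2}{r}.
\end{equation}
By the first inequality, it suffices to show that $a_d\le\delta\tau$. Summing~\eqref{eq:pivot} over $\vv=\vq_1,\dots,\vq_r$ and using~\eqref{eq:two} gives $h_i-\E[h_{i+1}\mid\cS_i]\ge h_i^2/(r(h_i+\tau))$. This also holds when $\mA_i=\zero$, as both sides then vanish. The function $x^2/(x+\tau)=x-\tau+\tau^2/(x+\tau)$ is convex for $x\ge0$, so Jensen's inequality yields
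\begin{equation}\label{eq:rec}
  a_i-a_{i+1}\ge\frac{a_i^2}{r(a_i+\tau)} .
\end{equation}

Suppose that $a_d>\delta\tau$. Then $\tr(\mA)\ge a_0\ge\dots\ge a_d>0$. Rearranging~\eqref{eq:rec}, and using $1-x\le\log(1/x)$ and $a_i^2\ge a_ia_{i+1}$, we find for $0\le i<d$ that
\[
  \frac1r\le\frac{a_i-a_{i+1}}{a_i}+\tau\,\frac{a_i-a_{i+1}}{a_i^2}
  \le\log\frac{a_i}{a_{i+1}}+\frac{\tau}{a_{i+1}}-\frac{\tau}{a_i}.
\]
The right side telescopes when summed over $i$, and therefore
\[
  \frac dr\le\log\frac{a_0}{a_d}+\frac{\tau}{a_d}<\log\frac{\tr(\mA)}{\delta\tau}+\frac1\delta .
\]
This contradicts~\eqref{eq:d}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:trace} and Markov's inequality give $\mathbb P(\cE)\ge1-\rho$. Fix a pivot set for which $\cE$ holds, and apply Proposition~\ref{prop:fixed}. If $\mA^\circ=\zero$, both sides of~\eqref{eq:main} vanish. Otherwise,~\eqref{eq:main} follows from
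\[
  0\le1-\frac{\lmin(\mA^\circ)}{\tr(\mA^\circ)}\le1-\frac{\lmin(\mA)}{\rho^{-1}(1+\delta)\tau}.\qedhere
\]
\end{proof}

\section{Conclusion}

In both phases of SC-RCD, a random coordinate lowers $\norm{\vv}_\mM^2$ by $\norm{\mM\vv}_2^2/\tr(\mM)$ on average, where $\mM$ is the current residual matrix. In the iterative phase, the matrix is fixed and the vector changes, and~\eqref{eq:spectral} turns this decrease into a linear rate. In the RPCholesky phase, the vectors are fixed and the matrix changes, and~\eqref{eq:two} turns the same decrease into the rank condition~\eqref{eq:d}. These two applications prove the theorem of Lok and Rebrova with its original constants, for every block size and for singular as well as invertible matrices.

\begin{thebibliography}{99}

\bibitem{AT} W.~N. Anderson, Jr. and G.~E. Trapp. Shorted operators. II. \emph{SIAM J. Appl. Math.} 28 (1975), 60--71.

\bibitem{CETW} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.} 78 (2025). arXiv:2207.06503.

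\bibitem{DLLM} M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. \emph{Advances in Neural Information Processing Systems} 33 (2020).

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2 (2006), 225--247.

\bibitem{DG} R.~Divan and M.~A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287 (2026).

\bibitem{Epp} E.~N.~W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633 (2026).

\bibitem{FKV} A.~Frieze, R.~Kannan, and S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM} 51 (2004), 1025--1041.

\bibitem{GR} R.~M. Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 1660--1690.

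\bibitem{LL} D.~Leventhal and A.~S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. \emph{Math. Oper. Res.} 35 (2010), 641--654.

\bibitem{LR} J.~Lok and E.~Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv:2506.09394 (2025).

\bibitem{NW} D.~Needell and R.~Ward. Two-subspace projection method for coherent overdetermined systems. \emph{J. Fourier Anal. Appl.} 19 (2013), 256--269.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.

\bibitem{SQHX} Y.~Sun, H.-D. Qi, D.~Han, and J.~Xie. On subspace-constrained preconditioning for randomized iterative methods. arXiv:2605.29304 (2026).

\end{thebibliography}

\end{document}
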